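# The size of exact data-driven representations of conical and convex behaviors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many columns an exact data-driven representation needs as the horizon $L$ grows. We consider behaviors whose dimension grows with $L$ and which a single trajectory represents at every horizon. For non-negative conical behaviors of finite lag there is a gap: either the behavior consists of the outputs of a positive system with nilpotent state matrix, or at least quadratically many columns are needed. The quadratic bound has the optimal leading constant. Convex behaviors of finite lag need exponentially many columns. Without finite lag, every controllable linear system with $m\ge1$ inputs and order $n$ contains a convex behavior whose restrictions to long horizons are simplices with $mL+n+1$ vertices. Finally, if every tail of the trajectory also represents the behavior, then $L+O(1)$ columns suffice only for single-input finite impulse response cones and for behaviors generated by Sturmian signals.

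## I. Introduction

The fundamental lemma [2], [3] replaces a linear time-invariant (LTI) model by a Hankel matrix of measurements. Its usefulness depends on the size of that matrix. For a system with $m$ inputs and order $n$, only $mL+n$ columns are needed to generate all trajectories of length $L$.

Padoan, Dörfler, and Lygeros [1] proposed to replace linear combinations of columns by conical or convex ones. They identify the most powerful unfalsified models of an infinite measurement [1, Theorem 1]. They also characterize when Hankel columns generate the restricted behavior of a positive state-space system [1, Theorem 2], in which case $mL+n$ columns again suffice. Their convex counterpart describes the restricted behavior as a simplex [1, Theorem 3, Table I]. That description can apply only to bounded behaviors, because finitely many columns have a bounded convex hull.

Here we ask how far such economical representations extend when no positive state-space model is assumed. The question amounts to counting extreme rays and vertices of restricted behaviors.

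**Contributions**: The theorems concern behaviors of unbounded dimension that one trajectory represents at all horizons. Controllable behaviors with finitely generated restrictions always have such a trajectory.

(i) For non-negative conical behaviors of finite lag, we show that a subquadratic number of columns forces a positive state-space representation with nilpotent state matrix. The quadratic bound has the optimal leading constant. The gap disappears if either finite lag or the single trajectory is dropped.

(ii) For convex behaviors of finite lag, we prove an exponential lower bound. It extends to polytopic models with latent variables when every tail of the data represents the behavior.

(iii) Inside every controllable LTI system with an input, we construct a convex behavior that attains the simplex count $mL+n+1$. It necessarily has no finite lag.

(iv) Under the assumption on tails, and with no assumption on the lag, we classify the behaviors that need only $L+O(1)$ columns.

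**Related work**: Conical and convex behaviors go back to [6], and affine fundamental lemmas appear in [4], [5]. We know of no earlier superlinear lower bound or classification of the above kind.

The closest results concern words over a finite alphabet. Sturmian words have the fewest factors among aperiodic words [7]. Words with $L+O(1)$ factors of length $L$ were classified by Coven, Paul, and Cassaigne; see [8, Proposition 2.2]. O'Bryant [9] proved that the factors of a Sturmian word span a simplex, which is the case $m=1$, $n=0$ of the simplex property in (iii). Growth gaps for regular languages are classical [12]. These results do not apply directly here, since samples are real vectors, trajectories can be added, and part of an extreme window need not be extreme.

Our proofs use Arnoux–Rauzy words and adapt Rauzy graphs [10], [11]. They also use the splicing of trajectories familiar from [17] and a standard concentration argument for polytopes with few vertices (cf. [18]).

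**Paper organization**: Section II introduces informative trajectories and the column count. Section III states the bounds, the construction, and the classification. Section IV shows that a population model attains the quadratic bound. Section V lists open questions. Proofs are collected in the appendix.

**Notation**: The shift is $(\sigma w)(t)=w(t+1)$, and sequence spaces carry the topology of pointwise convergence. A *window* of $w$ of length $L$ is a vector $(w(t),\dots,w(t+L-1))$. Its *prefix* and *suffix* are obtained by deleting the last and the first sample, respectively. The windows of length $L$ are the columns of the Hankel matrix $H_L(w)$. We write $\mathcal B_L=\mathcal B|_{[0,L-1]}$, and $\mathbf{conv}$ and $\mathbf{cvxcone}$ for the convex and convex conical hulls. Windows of words are called *factors*.

## II. Informative trajectories and extreme windows

### A. Behaviors represented by one trajectory

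In this paper, a *conical behavior* is a closed convex cone $\mathcal B\subseteq(\mathbb R_+^q)^{\mathbb Z_+}$ with $\sigma\mathcal B\subseteq\mathcal B$. In particular, its signals are non-negative. A *convex behavior* is a non-empty closed convex set $\mathcal B\subseteq(\mathbb R^q)^{\mathbb Z_+}$ with $\sigma\mathcal B\subseteq\mathcal B$. Being closed, both are determined by their restrictions $\mathcal B_L$.

**Definition 1.** A trajectory $w_d$ of a conical behavior is *informative* if for every $L$ there is a finite $T$ with
$$\mathcal B_L=\mathbf{cvxcone}\,H_L(w_d|_{[0,T-1]}).$$
It is *persistently informative* if every shift $\sigma^tw_d$ is informative. For convex behaviors, $\mathbf{conv}$ replaces $\mathbf{cvxcone}$.

Let $N(L)$ be the number of extreme rays of $\mathcal B_L$ in the conical case, and the number of vertices in the convex case. A non-zero vector on an extreme ray is called an *extreme window*. A matrix that generates $\mathcal B_L$ must contain every vertex, or every extreme window up to a positive factor. Thus $N(L)$ is the least number of columns in an exact representation, however many experiments supply them.

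A behavior has *unbounded dimension* if $\dim\operatorname{span}\mathcal B_L\to\infty$. For an LTI system this means $m\ge1$.

A behavior has *lag at most* $\ell\ge1$ if it contains every sequence whose windows of length $\ell+1$ all lie in $\mathcal B_{\ell+1}$. Two pieces of trajectories that overlap in $\ell$ equal samples can then be *spliced*. In the conical case, the *settling time* is the least $\tau\ge1$ such that every element of $\mathcal B_\ell$ begins a trajectory that vanishes from time $\tau$ on. It may be infinite.

### B. Examples

*1) Positive systems:* Let $A,B,C,D$ be non-negative matrices. The *output behavior* of
$$\sigma x=Ax+Bu,\qquad w=Cx+Du \tag{1}$$
consists of all $w$ produced by $x(0)\in\mathbb R_+^n$ and $u(t)\in\mathbb R_+^m$. It satisfies $N(L)\le mL+n$.

*2) Single-input finite impulse response (FIR) cones:* Let $h:\mathbb Z\to\mathbb R_+^q$ be non-zero and finitely supported. Its shifts in both directions, restricted to $\mathbb Z_+$, generate a closed convex cone. We have $N(L)\le L+|h|-1$, where the *length* $|h|$ is the size of the smallest interval containing the support of $h$.

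*3) Sturmian behaviors:* A binary word $s$ is *Sturmian* if it has $L+1$ factors of each length $L$. An example is $s(t)=\lfloor(t+1)\alpha\rfloor-\lfloor t\alpha\rfloor$ with $\alpha\in(0,1)$ irrational, which is the output of a first-order sigma-delta modulator with constant input.

Given two non-empty finite blocks of samples $b_0,b_1$ and gains $\gamma_0,\gamma_1>0$, form the concatenation
$$b_{s(0)},\quad \gamma_{s(0)}b_{s(1)},\quad \gamma_{s(0)}\gamma_{s(1)}b_{s(2)},\quad\dots \tag{2}$$
A conical behavior is *Sturmian* if it is the closed convex cone generated by the shifts of such a signal. A convex behavior is *Sturmian* if it is the closed convex hull of the shifts of such a signal with $\gamma_0=\gamma_1=1$.

### C. Properties

A behavior is *controllable* if, for all $w',w''\in\mathcal B$ and all $L$, some $w\in\mathcal B$ agrees with $w'$ on $[0,L-1]$ and satisfies $\sigma^tw=w''$ for some $t\ge L$.

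**Lemma 1** (Controllability). A controllable conical or convex behavior with finitely generated restrictions has a persistently informative trajectory.

The next facts are used throughout the proofs.

**Lemma 2** (Extreme windows). Let $\mathcal B$ be a conical behavior of unbounded dimension with an informative trajectory $w_d$.

- (i) Suppose $w=\sum_i w_i$ with $w_i\in\mathcal B_L$. If a window of $w$ is zero or extreme, then the corresponding window of each $w_i$ is a non-negative multiple of it.
- (ii) Every extreme window is the prefix of an extreme window, so $N$ is non-decreasing. If $w_d$ is persistently informative, every extreme window is also the suffix of an extreme window.
- (iii) If $w_d$ does not contain $k$ consecutive zero samples, then neither does any non-zero element of any $\mathcal B_L$.
- (iv) The shifts of $w_d$ span an infinite-dimensional space. In particular, no relation $\sigma^{t+p}w_d=\gamma\sigma^tw_d$ holds with $p\ge1$ and $\gamma\ge0$.

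**Remark 1** (Homogenization). If a convex behavior has an informative trajectory, all its samples lie in the polytope $\mathcal B_1$. Choose $c$ with $\mathcal B_1+c\subseteq\mathbb R_+^q$. Then
$$\{\lambda(1,w+c):\lambda\ge0,\ w\in\mathcal B\}$$
is a conical behavior with the same $N(L)$. Unbounded dimension, lag at most $\ell$, and both kinds of informativity carry over to it. △

## III. From the structure of a behavior to the size of its representation

### A. A gap for conical behaviors of finite lag

Positive state-space models give representations of linear size. The first result is a strong converse.

**Theorem 1** (Gap). Let $\mathcal B$ be a conical behavior of unbounded dimension, with lag at most $\ell$ and an informative trajectory. Exactly one of the following holds.

- (i) $\mathcal B$ is the output behavior of a positive system (1) with $A$ nilpotent, and $N(L)=\Theta(L)$.
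- (ii) The settling time $\tau$ is finite, and
$$N(L)\ge\frac{(L-2\ell-\tau)^2}{2\tau}\qquad\text{for all }L\ge2\ell+\tau. \tag{3}$$
- (iii) No non-zero trajectory contains $\ell$ consecutive zero samples, and $N(L)\ge2^{cL}$ for some $c>0$ and all large $L$.

Within this class, no choice of excitation or rank condition can extend representations of subquadratic size beyond positive systems. Section IV shows that the constant $1/(2\tau)$ is optimal for every $\tau$. Neither finite lag nor the informative trajectory can simply be omitted.

**Proposition 1** (Growth inside the gap).

- (i) There is a conical behavior with a persistently informative trajectory and $N(L)=\Theta(L\log L)$.
- (ii) There is a conical behavior with lag at most one and polyhedral restrictions such that $N(L)/L\to\infty$ and $N(L)/L^2\to0$.

**Remark 2** (Fixed horizons). The data in [1, Theorem 2] may depend on $L$. For controllable behaviors this makes no difference, by Lemma 1. For other behaviors it can. The positive system $\sigma x=x/2+u$, with $w=(u,x)$, is represented at each horizon by a suitably delayed impulse response, but it has no informative trajectory. Theorem 1 does not address such behaviors. △

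### B. Convex behaviors and simplices

For convex behaviors, only exponential growth remains. This also holds with latent variables. A *polytopic representation* of $\mathcal B$ consists of a polytope $K\subseteq\mathbb R^d\times\mathbb R^d$ and a matrix $C$ such that
$$\mathcal B=\{Cx:\ (x(t),x(t+1))\in K\text{ for all }t\in\mathbb Z_+\}.$$
This includes LTI and affine state-space systems whose states and inputs are confined to a polytope.

**Theorem 2** (Exponential bound). Let $\mathcal B$ be a convex behavior of unbounded dimension. Suppose that it has either

- (i) finite lag and an informative trajectory, or
- (ii) a polytopic representation and a persistently informative trajectory.

Then $N(L)\ge2^{cL}$ for some $c>0$ and all large $L$.

Nevertheless, the simplex count in [1, Table I] is attained by bounded behaviors with any number of inputs.

**Theorem 3** (Simplex behaviors). Let $\mathcal P$ be the input-output behavior of a controllable and observable LTI system with $m\ge1$ inputs, order $n$, and observability index $\ell$. There are a trajectory $w_d\in\mathcal P$ taking finitely many values and an integer $\kappa$ such that
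$$\mathcal B=\mathbf{cl}\,\mathbf{conv}\{w_d,\sigma w_d,\sigma^2w_d,\dots\}\subseteq\mathcal P$$
has the following properties for every $L\ge\max\{\ell,1\}$.

- (i) $\mathcal B_L$ is a simplex with $mL+n+1$ vertices, and its affine hull is $\mathcal P_L$.
- (ii) Every window $w$ of $w_d$ of length $\kappa L$ satisfies $\mathcal B_L=\mathbf{conv}\,H_L(w)$.

By Theorem 2, these behaviors have neither finite lag nor a polytopic representation.

### C. Behaviors with one new column per time step

For a single input, the counts in [1] have the form $L+O(1)$. The next theorem determines when this happens. It assumes no model, no lag, and no finite set of signal values.

**Theorem 4** (Classification). Let $\mathcal B$ be a conical behavior of unbounded dimension with a persistently informative trajectory. The following are equivalent.

- (i) $\liminf_{L\to\infty}(N(L)-L)<\infty$.
- (ii) $N(L)-L$ is eventually constant.
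- (iii) $\mathcal B$ is a single-input FIR cone or a Sturmian behavior.

For a convex behavior under the same assumptions, (i) and (ii) are each equivalent to $\mathcal B$ being Sturmian.

In particular, a convex behavior satisfying these conditions is generated by a signal with finitely many values. Table I collects the results.

| Behavior | Further assumption | Number of columns |
|---|---|---|
| Conical | Finite lag | Linear for (1) with $A$ nilpotent, otherwise at least quadratic |
| Convex | Finite lag | At least exponential |
| Convex | Polytopic representation, persistently informative data | At least exponential |
| Convex | None | $mL+n+1$ is attainable |
| Conical | Persistently informative data | $L+O(1)$ exactly for single-input FIR and Sturmian behaviors |
| Convex | Persistently informative data | $L+O(1)$ exactly for Sturmian behaviors |

*Table I. Column counts for behaviors of unbounded dimension with an informative trajectory.*

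## IV. Stocking and harvesting in a Leslie model

The example in [1, Section IV] is a Leslie model whose four age classes are permuted cyclically. Take $p\ge1$ classes and allow stocking and harvesting. The signal is $w=(x,u)\ge0$, subject to
$$\sigma x_{i+1}=x_i\quad(1\le i<p),\qquad u\le x_1,\qquad \sigma(x_1-u)\le x_p. \tag{4}$$
Here $u$ counts stocked newborns. The remaining newborns descend from the oldest class, and the slack in the last inequality is the harvest.

The behavior has lag one. It is controllable, since any population can be harvested in $p$ steps and any other stocked in $p$ more. Its settling time is $\tau=p$.

The pairs (time, class) form $p$ disjoint chains, one for each cohort. A window is a flow on these chains, so it is a non-negative combination of *lineages* of unit size. A lineage is either present at time $0$ without being stocked, or it starts by stocking in class $1$. It ends by harvest after class $p$, or it reaches time $L-1$.

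Each lineage is extreme. Its summands inherit the relation $u=0$ or $u=x_1$ at its start and receive no later stocking. Their sizes are therefore non-increasing, and since they add up to a constant, they are constant.

Let $L=kp$. The cohort that starts in class $1$ carries $k(k+3)/2$ lineages, and every other cohort carries $(k+1)(k+2)/2$. Hence
$$N(L)=\frac{L^2}{2p}+\frac{3L}{2}+p-1,\qquad \dim\operatorname{span}\mathcal B_L=2L+p-1 .$$
The leading term equals that of (3). For $p=4$ and $L=400$, the restricted behavior has dimension $803$ and needs $20603$ columns. The non-negative rank does not reveal this growth, since it is at most the number of rows, $(p+1)L$.

## V. Conclusion

Among non-negative conical behaviors of finite lag and unbounded dimension with an informative trajectory, only positive systems with nilpotent state matrix have representations of subquadratic size. Giving up finite lag permits convex representations of the smallest possible size. For persistently informative data and $L+O(1)$ columns, the additional behaviors are precisely the Sturmian ones.

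Three questions remain open here. Does Theorem 4 extend to $mL+O(1)$ columns? Can case (ii) of Theorem 1 exhibit growth between polynomial and exponential? Does the gap persist for uncontrollable behaviors when the trajectory may depend on the horizon?

## Appendix

We say that a window *occurs* in a trajectory if a positive multiple of it is a window of that trajectory.

### Proof of Lemma 1

List the generators of all the sets $\mathcal B_L$, repeating each infinitely often. By controllability, any finite piece of a trajectory can be prolonged so that the next generator in the list appears after it. The limit of these pieces lies in $\mathcal B$, which is closed. Each of its tails contains every generator. ∎

### Proof of Lemma 2

By shift-invariance, windows of length $k$ of elements of $\mathcal B_L$ lie in $\mathcal B_k$. Claim (i) then follows from non-negativity and the definition of an extreme ray.

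The prefix map $\mathcal B_{L+1}\to\mathcal B_L$ is onto. So is the suffix map when $\sigma w_d$ is informative. Lift an extreme window, split the lift into extreme windows, and apply (i). This proves (ii).

Claims (iii) and (iv) hold because every element of $\mathcal B_L$ is a non-negative combination of windows of $w_d$. ∎

### Proof of Theorem 1

The three alternatives exclude one another. Let $w_d$ be informative.

**Case 1: $w_d$ contains $\ell$ consecutive zero samples.**

By Lemma 2(iv), $w_d$ is not eventually zero. It therefore has a window consisting of $\ell$ zeros followed by a sample $y\neq0$. Splicing with zero gives $(0,\dots,0,y)\in\mathcal B_L$ for every $L$. In particular, $N(L)\ge\dim\operatorname{span}\mathcal B_L\ge L$.

By Lemma 2(iii), $w_d$ contains arbitrarily long runs of zeros, which must then appear arbitrarily late. Each of the finitely many extreme rays of $\mathcal B_\ell$ occurs in $w_d$ and is later followed by $\ell$ zeros. Splicing with zero there, and taking non-negative combinations, shows that $\tau<\infty$.

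Call a finitely supported sequence on $\mathbb Z$ a *pulse* if all its windows of length $\ell+1$ lie in $\mathcal B_{\ell+1}$. Every shift of a pulse restricts to a trajectory of $\mathcal B$. An *atom* is a non-zero pulse on an extreme ray of the cone of pulses.

The pulses supported in a given finite interval form a pointed polyhedral cone. By non-negativity, it is a face of the cone of all pulses. So every pulse is a finite sum of atoms. Moreover, up to shift and scaling, there are finitely many atoms of each length.

*Suppose the lengths of the atoms are bounded.* Let $h_1,\dots,h_m$ represent all atoms, each starting at time $0$. Let $g\in\mathcal B$ agree with $w_d$ until its first run of $\ell$ zeros and vanish afterwards. On every finite initial interval, $w_d-g$ agrees with a pulse, obtained by cutting it off at a later run of zeros. Thus $\mathcal B_L$ is generated by windows of $g,h_1,\dots,h_m$.

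Let $\mathcal B'$ consist of all non-negative combinations, possibly infinite, of the $\sigma^tg$ with $t\ge0$ and of the restrictions of all shifts of the $h_i$. Each sample involves finitely many non-zero generators. The coefficient of each non-zero generator is bounded by a multiple of one entry of the sum. A diagonal argument therefore shows that $\mathcal B'$ is closed. It has the same restrictions as $\mathcal B$, so $\mathcal B'=\mathcal B$.

Realize each $h_i$ by a shift register with one input, and $g$ by a shift register with no input. This gives (1) with $A$ nilpotent, and hence alternative (i).

*Suppose the lengths of the atoms are unbounded.* We claim that for every $j\ge1$ some atom has length in $((j-1)\tau,\,j\tau]$.

Put $r=(j-1)\tau$. Choose an atom $a$ that starts at time $0$ and has length greater than $j\tau$. Apply the definition of $\tau$ to the window of $a$ on $[r,r+\ell-1]$ and splice. This gives a pulse $a'$ that agrees with $a$ up to time $r+\ell-1$ and vanishes from time $r+\tau$ on.

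Write $a'$ as a sum of atoms, and let $c$ be a summand with $c(0)\neq0$. Then $c$ starts at time $0$, $|c|\le j\tau$, and $a'-c$ is a pulse.

Assume that $|c|\le r$, and consider a window of $a-c$ of length $\ell+1$.

- If it starts before time $r$, it equals the corresponding window of $a'-c$.
- If it starts at time $r$ or later, it equals the corresponding window of $a$.

Hence $a-c$ is a pulse. Since $a$ is an atom, $c$ is proportional to $a$, which contradicts $|c|<|a|$. This proves the claim.

Place an atom in a window of length $L$ with at least $\ell$ zeros on each side. Any summand of this window in $\mathcal B_L$ has the same zeros, so it extends by zero to a pulse. The window is therefore extreme. Different lengths and positions give different rays. Consequently,
$$N(L)\ge\sum_{j\ge1}\max\{L-2\ell-j\tau,\,0\}\ge\frac{(L-2\ell-\tau)^2}{2\tau}$$
for $L\ge2\ell+\tau$, by comparison with the integral over $[1,\infty)$. This is alternative (ii).

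**Case 2: $w_d$ does not contain $\ell$ consecutive zero samples.**

By Lemma 2(iii), no non-zero trajectory does. For an extreme window $v\in\mathcal B_\ell$, let $\mathcal B^v$ be the cone of trajectories that begin with a non-negative multiple of $v$. We first show that some $\mathcal B^v$ spans an infinite-dimensional space.

Assume otherwise, and let some extreme window $v\in\mathcal B_\ell$ occur in $w_d$ at time $t_0$. Call $t\ge t_0$ *branching* if the window of $w_d$ on $[t,t+\ell-1]$ can be continued in $\mathcal B_{\ell+1}$ by a sample other than $w_d(t+\ell)$.

By splicing, a branching time $t$ gives an element of $\mathcal B^v$ that first differs from $\sigma^{t_0}w_d$ at time $t-t_0+\ell$. The resulting differences are linearly independent, so there are finitely many branching times. Thus, for large $t$, the shift $\sigma^tw_d$ is the only trajectory with its first $\ell$ samples.

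Split these samples into extreme windows and extend each to a trajectory. The sum of the extensions must be $\sigma^tw_d$. All late shifts of $w_d$ then lie in the finite-dimensional space $\sum_v\operatorname{span}\mathcal B^v$, contrary to Lemma 2(iv).

Now fix $v$ such that $\mathcal B^v$ spans an infinite-dimensional space. For $L\ge\ell$, the restriction of $\mathcal B^v$ is a face of $\mathcal B_L$, and its number of extreme rays is unbounded in $L$. Each of these rays begins with a positive multiple of $v$ and occurs in $w_d$. So $v$ occurs in $w_d$ infinitely often.

Choose two distinct such rays of the same length, and prolong each along $w_d$ to a later occurrence of $v$. Splice the two resulting pieces in both orders, rescaling as needed. This gives two non-proportional windows of a common length $P+\ell$, with $P\ge1$, that begin and end with positive multiples of $v$.

The windows that begin and end with non-negative multiples of $v$ form a face of $\mathcal B_{P+\ell}$. This face therefore has two distinct extreme rays $e_0,e_1$. By Lemma 2(iii), both ends of both rays are non-zero.

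For every binary word $i_1\cdots i_j$, rescale and splice $e_{i_1},\dots,e_{i_j}$. By Lemma 2(i), a summand of the result is proportional to it on each piece. The factors of proportionality agree because the overlaps are non-zero. We obtain $2^j$ distinct extreme rays, so $N(jP+\ell)\ge2^j$. Since $N$ is non-decreasing, alternative (iii) follows. ∎

### Proof of Proposition 1

(i) Take $p=1$ in (4), and let $\mathcal B$ be the closed convex cone generated by all shifts of the stocked lineages of lengths $1,2,4,\dots$. Their non-zero windows generate $\mathcal B_L$. They are extreme in $\mathcal B_L$ because they are extreme for (4).

Exactly $\sum_{2^j<L}(L-2^j)$ of these windows contain the stocking time and vanish at the last sample. There are at most $2L$ others. Thus $N(L)=\Theta(L\log L)$. A trajectory that contains each lineage infinitely often, separated by runs of zeros whose lengths tend to infinity, is persistently informative.

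(ii) Fix an irrational $\theta$ and set
$$\eta(t)=1+2^{-t-1}\big(t\sin^2(\pi\theta t)-1\big)>0 .$$
A non-negative impulse response of a rational transfer function has a positive realization if its only pole of maximal modulus is simple and positive [15]. Hence $\eta(t)=c^{\mathsf T}M^tb$ for some non-negative $M,b,c$.

Consider non-negative signals $(\xi,z,g)$ satisfying
$$u:=z-\sigma z\ge0,\qquad \nu:=\xi-M\sigma\xi-bu\ge0,\qquad \sigma g=\sigma z,\qquad g+c^{\mathsf T}\xi\ge z .$$
Every finite solution extends, by taking $\xi=0$ and keeping $g=z$ constant. The behavior has lag at most one.

As linear coordinates on $\mathcal B_L$, use $u(t)$ and $\nu(t)$ for $t\le L-2$, together with $\xi(L-1)$, $z(L-1)$, and $g(0)$. In these coordinates, $\mathcal B_L$ is an orthant of dimension $\Theta(L)$ cut by the single inequality
$$g(0)+c^{\mathsf T}\xi(0)-z(0)\ge0 .$$
The coefficient of $u(t)$ in this inequality is $\eta(t)-1$, that of $z(L-1)$ is $-1$, and all others are non-negative.

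Such a cone has one extreme ray for each non-negative coefficient and one for each pair of coefficients of strictly opposite signs. The set $\{t:\eta(t)<1\}$ is infinite by Dirichlet's approximation theorem, and it has density zero by equidistribution. So there are $\Theta(L)$ positive coefficients, while the number of negative ones tends to infinity and is $o(L)$. ∎

### Proof of Theorem 2

Under (i), the homogenized informative trajectory has no zero sample, and Case 2 of the proof of Theorem 1 applies.

Assume (ii), and let $w_d=Cx_d$ be persistently informative. Averaging the differences $x_d(t)-x_d(t+1)$ shows that the polytope
$$\Delta=\{a-b:(a,b)\in K\}$$
contains $0$. Let $G$ be the face of $\Delta$ that has $0$ in its relative interior. Choose a linear functional $\phi$, possibly zero, with $\phi\ge0$ on $\Delta$ and $G=\Delta\cap\ker\phi$.

The set $F=\{(a,b)\in K:a-b\in G\}$ maps linearly onto $G$. It therefore contains a point $(\bar x,\bar x)$ in its relative interior.

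The sequence $\phi(x_d(t))$ is bounded and non-increasing, so its increments tend to zero. Each vertex of $\mathcal B_L$ appears in $w_d$ at arbitrarily late times. A limit point of the corresponding windows of $x_d$ is a lift of that vertex whose consecutive pairs all lie in $F$.

Let $W_L$ be the space of sequences of length $L$ whose consecutive pairs lie in $\operatorname{span}(F-(\bar x,\bar x))$. We have shown that $\mathcal B_L$ lies in a translate of $CW_L$. Hence $\dim CW_k>2d$ for some $k$. There is then $\delta\in W_k$ with
$$\delta(0)=\delta(k-1)=0,\qquad C\delta\neq0 .$$
After scaling $\delta$ down, every concatenation of the blocks $\bar x+\delta$ and $\bar x-\delta$ has all its consecutive pairs in $F$.

Select an entry of $C\delta$ with absolute value $\rho>0$. Read that entry in each of $j$ consecutive blocks, and subtract the corresponding entry of $C\bar x$. This maps $\mathcal B_{jk}$ affinely onto a polytope that contains $\{\pm\rho\}^j$ and lies in $[-R,R]^j$, with $R$ independent of $j$.

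For each sign vector $\epsilon\in\{\pm1\}^j$, the image $v$ of some vertex satisfies $\epsilon^{\mathsf T}v\ge\rho j$. By Hoeffding's inequality [16], a fixed $v$ does so for at most a fraction $\exp(-\rho^2j/(2R^2))$ of the sign vectors. Thus $N(jk)\ge\exp(\rho^2j/(2R^2))$, and monotonicity of $N$ completes the proof. ∎

### A lemma on words

A factor is *right special* if more than one letter can follow it. An Arnoux–Rauzy word on $m+1$ letters has exactly one right special factor of each length, and all $m+1$ letters can follow that factor. For $m=1$, the Arnoux–Rauzy words are the Sturmian words [11, Section 1.1].

**Lemma 3.** Let $s$ be an Arnoux–Rauzy word on $m+1$ letters. Replace its letters by non-empty blocks of total length $r$, made of $r$ pairwise distinct symbols. The resulting word $z$ has $m(L-1)+r$ factors of each length $L\ge1$. When the symbols are identified with the unit vectors of $\mathbb R^r$, these factors are linearly independent.

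*Proof.* A non-empty factor of $z$ determines the sequence of blocks that it meets. It is right special exactly when it ends at the end of a block and those blocks spell a right special factor of $s$.

A final segment of a right special factor is right special. So the right special factors of $s$ are the final segments of one left-infinite word, and those of $z$ are the final segments of its image. Hence $z$ has one right special factor of each length, with $m+1$ continuations. The count follows, starting from $r$ factors of length one.

Linear independence is clear for $L=1$. Suppose $\sum_f c_f f=0$, where $f$ ranges over the factors of length $L+1$. By induction, the $c_f$ sum to zero over the factors with any given prefix, and also over those with any given suffix. The first condition gives $c_f=0$ unless the prefix of $f$ is the right special factor. The remaining factors have different last letters, so the second condition makes their coefficients zero too. ∎

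### Proof of Theorem 3

We use the Brunovský form of a controllable pair [14]. There are integers $n_1,\dots,n_m\ge0$ with sum $n$ and an invertible linear change of variables from $(x,u)$ to
$$\xi=(\xi_{ij}),\qquad 1\le i\le m,\quad 0\le j\le n_i,$$
in which the state equation reads
$$\sigma\xi_{ij}=\xi_{i,j-1}\qquad(1\le j\le n_i). \tag{5}$$

Let $s$ be the fixed point of the substitution on $\{0,\dots,m\}$ that sends $i<m$ to the two letters $0,\,i+1$ and sends $m$ to $0$. This $(m+1)$-bonacci word is an Arnoux–Rauzy word [11, Example 2.6 and Section 2.3]. The substitution is primitive, so $s$ is linearly recurrent [13]: for some constant $\kappa_0$, each factor of length $L$ appears in every factor of length $\kappa_0L$.

Obtain $z$ from $s$ by keeping the letter $0$ and replacing each $i\ge1$ by the block $(i,0)(i,1)\cdots(i,n_i)$. Set $\xi_{ij}(t)=1$ if $z(t)=(i,j)$, and $\xi_{ij}(t)=0$ otherwise. Then (5) holds. Let $w_d\in\mathcal P$ be the corresponding input-output trajectory. It takes finitely many values.

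By Lemma 3 with $r=m+n+1$, the signal $\xi$ has $mL+n+1$ distinct windows of length $L$. They are affinely independent, since the omitted indicator of the letter $0$ equals $1-\sum_{i,j}\xi_{ij}$. For $L\ge\ell$, observability makes the linear map from windows of solutions of (5) to input-output windows injective.

So $w_d$ has exactly $mL+n+1$ distinct windows, and they are affinely independent. Their convex hull is closed and therefore equals $\mathcal B_L$. Since $\dim\mathcal P_L=mL+n$, this proves (i). Linear recurrence passes from $s$ to $z$ with a larger constant, which proves (ii). ∎

### Proof of Theorem 4

Clearly (ii) implies (i). For a single-input FIR cone, $N(L)\le L+|h|-1$. For the signal (2), label each sample by the index $0$ or $1$ of its block and by its position in that block. The labels determine a window up to a positive factor, so Lemma 3 gives $N(L)\le L+O(1)$. Thus (iii) implies (i).

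Assume (i), and let $w_d$ be persistently informative. Define a graph $\Gamma_L$ whose nodes are the extreme rays of $\mathcal B_L$ and whose arcs are those of $\mathcal B_{L+1}$. An arc leaves its prefix and enters its suffix, provided these are extreme. An end that is not extreme is called *loose*. By Lemma 2(ii), every node has an outgoing arc and an incoming arc.

**Case 1: $w_d$ contains arbitrarily long runs of zeros.**

The trajectory is not eventually zero. So for every $L$ it has a non-zero window of length $L+1$ with zero prefix, and one with zero suffix. By Lemma 2(i), $\Gamma_L$ has arcs of both kinds. Hence $N(L+1)\ge N(L)+1$. By (i), equality holds for all $L$ from some $L_0$ on, which proves (ii).

For $L\ge L_0$, add a node $0$ to $\Gamma_L$. By counting, every node now has exactly one outgoing and one incoming arc, and no loose ends remain. The graph is thus a disjoint union of cycles.

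It follows by induction that, inside an extreme window, every window of length at least $L_0$ is extreme or zero. An extreme window of length greater than $L$ therefore traces a walk in $\Gamma_L$, possibly resting at $0$.

Given a node $v\ne0$, take a window of $w_d$ that begins with a positive multiple of $v$ and ends with $L$ zeros. By Lemma 2(i), one of its extreme summands does the same. So $v$ lies on the cycle through $0$, and there is no other cycle.

Going once around this cycle spells a finitely supported sequence $h_L$, unique up to shift and scaling. Its windows of length $L$ run once through the non-zero nodes. Hence $N(L)=L+|h_L|-1$, and $|h_L|$ does not depend on $L\ge L_0$.

Put $h=h_{L_0}$. For large $L$, some node of $\Gamma_L$ contains $h_L$ with at least $L_0$ zeros on each side. This node traces a walk from $0$ to $0$ in $\Gamma_{L_0}$. Thus $h_L$ is a positive combination of disjoint shifts of $h$. The two lengths are equal, so $h_L$ is a multiple of a single shift of $h$.

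For all large $L$, the cone $\mathcal B_L$ is therefore generated by the windows of $h$. So $\mathcal B$ is a single-input FIR cone.

**Case 2: the runs of zeros in $w_d$ are shorter than some $L_0$.**

By Lemma 2(iii), no arc of $\Gamma_L$ has a zero end when $L\ge L_0$. Together with Lemma 2(i), this gives the following rule.

> If a node with a unique outgoing arc occurs in $w_d$ at time $t$, then that arc occurs at time $t$. If a node with a unique incoming arc occurs at time $t\ge1$, then that arc occurs at time $t-1$.

*Step 1: two impossible configurations.* For $L\ge L_0$, neither of the following can hold.

- (a) Every node has a unique outgoing arc, and no suffix is loose.
- (b) Every node has a unique incoming arc, and no prefix is loose.

Under (a), once $w_d$ meets a node, the rule makes it follow an eventually periodic sequence of arcs.

Under (b), persistent informativity makes $w_d$ meet nodes at arbitrarily late times. Applying the rule backwards, it is at a node at every time, and each node is a fixed function of the next one. Such a sequence in a finite set is periodic, because it lies in the eventual image of that function, on which the function is a bijection. The sequence of arcs is then periodic too.

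In both situations consecutive arcs have non-zero overlaps. Hence $\sigma^{t+p}w_d=\gamma\sigma^tw_d$ for some $t\ge0$, $p\ge1$, and $\gamma>0$. This contradicts Lemma 2(iv).

If $N(L+1)=N(L)$, then (a) holds. So $N(L+1)\ge N(L)+1$ for $L\ge L_0$. By (i), we may increase $L_0$ so that equality holds for all $L\ge L_0$. This proves (ii).

*Step 2: there are no loose ends.* For $L\ge L_0$, the graph has one more arc than nodes. It therefore has at most one loose prefix, and if it has one, every node has a unique outgoing arc. The same holds for suffixes and incoming arcs. By Step 1, $\Gamma_L$ has either both kinds of loose end or neither.

Suppose it has both. Call $e'$ a *successor* of the arc $e$ if the prefix of $e'$ is proportional to the suffix of $e$. Each $e$ has at most one successor. If its suffix is a node, the successor is the unique arc leaving that node. Otherwise, it can only be the arc with the loose prefix.

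If $\Gamma_{L+1}$ had no loose ends, each of its arcs would have some $e$ as prefix and the successor of $e$ as suffix. These two rays determine the arc, since their overlap is non-zero. We would obtain $N(L+2)\le N(L+1)$, a contradiction.

By induction, all graphs $\Gamma_k$ with $k\ge L$ have loose prefixes, so all their nodes have unique outgoing arcs. Let a node $v$ of $\Gamma_L$ occur in $w_d$ at time $t$. Applying the rule successively in $\Gamma_L,\Gamma_{L+1},\dots$ shows that $v$ determines $\sigma^tw_d$ up to a positive factor. But $v$ occurs at two different times, which contradicts Lemma 2(iv). Thus $\Gamma_L$ has no loose ends for any $L\ge L_0$.

*Step 3: reduction to a finite alphabet.* By Step 2, an extreme window of length $L_0+k$ traces a path of $k$ arcs in $\Gamma_{L_0}$. The path determines the window up to scaling. Regard these paths as words over the finite alphabet of arcs, and call the resulting set $\mathcal W$. It is closed under taking non-empty factors, and it has $k+N(L_0)$ words of each length $k\ge1$.

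Any two words of $\mathcal W$ can be joined within $\mathcal W$. Indeed, by persistent informativity, some window of $w_d$ begins with an occurrence of the first extreme window and ends with a disjoint occurrence of the second. By Lemma 2(i) and (iii), so does each of its extreme summands.

Now join all words of $\mathcal W$ successively, using each infinitely often. This yields an infinite word whose non-empty factors form exactly $\mathcal W$ and which is recurrent, meaning that each factor appears infinitely often.

We apply the theorem of Coven, Paul, and Cassaigne [8, Proposition 2.2]. It states that a recurrent word with $k+c$ factors of length $k$, for a constant $c$ and all large $k$, is a finite word followed by $\varphi(s)$. Here $s$ is Sturmian, and $\varphi$ is a substitution with $\varphi(01)\neq\varphi(10)$. In particular, $\varphi(0)$ and $\varphi(1)$ are non-empty. By recurrence, $\varphi(s)$ also has factor set $\mathcal W$.

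The word $s$ contains $01$, $10$, and one of $00$ and $11$. So $\varphi(0)$ and $\varphi(1)$ are closed paths at a common node. Fix a non-zero vector $v$ on that node. The path $\varphi(i)$ spells a window that begins with $v$ and ends with $\gamma_iv$ for some $\gamma_i>0$. Let $b_i$ be this window with its last $L_0$ samples removed.

The path $\varphi(s)$ then spells the signal (2). Up to positive factors, its windows of each length $L>L_0$ are exactly the extreme windows of $\mathcal B_L$. Hence $\mathcal B$ is Sturmian.

For a convex behavior, apply the result to the cone of Remark 1. Its trajectories have a constant first coordinate. This excludes Case 1 and forces $\gamma_0=\gamma_1=1$ in Case 2. Normalizing that coordinate to one and undoing the translation shows that $\mathcal B$ is Sturmian. The converse follows from Lemma 3 as before. ∎
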